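# A Short Stability Proof for a Noise and Disturbance Compensation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The noise and disturbance compensation algorithm of Furtat (2016) for single-input linear time-invariant plants is considered. Its main theorem states that the plant state is ultimately bounded if a certain matrix of order $4n-2$ is Hurwitz, where $n$ is the plant order. A short proof is given. The algorithm is written as one first-order vector equation, so that the closed loop has order $2n$ and contains no derivatives of the inputs. Stability then follows from one eigenvector calculation. The noise and the external disturbance need only be bounded, and the Hurwitz condition is also necessary for asymptotic stability of the unforced loop. When the inputs have bounded derivatives, the original accuracy estimate is recovered in corrected form.

**Keywords:** Linear time-invariant plant, disturbance compensation, measurement noise, ultimate boundedness.

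## 1. INTRODUCTION

A common way to reject an unmeasured disturbance is to estimate it and apply the estimate with the opposite sign. Such estimates usually involve derivatives of measured signals, which makes measurement noise a serious obstacle. The auxiliary loop method (Tsykunov, 2010) treats noise whose dimension is below that of the state. Furtat (2016) proposed an algorithm that admits noise in every state component; see also (Furtat, 2017). Related algorithms for nonlinear plants and plants with delays, with conditions in the form of matrix inequalities, appear in (Furtat, 2018) and (Furtat and Fridman, 2021). The last paper emphasizes that its ultimate bound involves only one noise component. Our comparison is with the proof in (Furtat, 2016); we have not examined the proofs in the later papers.

That proof applies a differential operator to the equations of the plant and of the estimation error. It arrives at a forced system of order $4n-2$ with a matrix $A_e$, driven by derivatives of the noise and the disturbance. The remaining signals are then bounded one after another, and the accuracy is estimated with a Lyapunov function.

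The present proof does not construct this forced system. It rests on two observations.

1. The noise estimator and the control law are the rows of a single equation $\dot v=A\hat x$. The closed loop is therefore an ordinary linear system of order $2n$ with bounded inputs.
2. Each eigenvector of this system gives an eigenvector of $A_e$ with the same eigenvalue.

No input is differentiated and no Lyapunov function is needed. All signals are bounded at once, and the original assumptions on the derivatives of the inputs can be dropped.

The algorithm, the matrix $A_e$ and the first-order factor from which $A_e$ is built are due to Furtat (2016), as is the Lyapunov estimate used for the Corollary. Absorbing a measured signal into the controller state to avoid its derivative is a familiar device for reduced-order observers (Luenberger, 1971). The root argument in the supplementary Proposition follows the disturbance observer analysis of Shim and Jo (2009).

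Section 2 states the problem. Sections 3 and 4 recall the algorithm and give the results. Section 5 contains an example, and Section 6 concludes. Appendix A is the complete proof of the Theorem. Appendix B proves the supplementary statements, on which the Theorem does not depend.

## 2. PROBLEM FORMULATION

The plant and its measurement are

$$\dot x(t)=Ax(t)+B\big(u(t)+f(t)\big),\tag{1}$$

$$z(t)=x(t)+\xi(t),\tag{2}$$

with state $x\in\mathbb R^n$, scalar control $u$ and noise $\xi\in\mathbb R^n$. The matrix $A$ is Hurwitz and $B=[b_1,\dots,b_n]^T$. The disturbance has the form

$$f(t)=c_{01}^Tx(t)+c_{02}u(t)+c_{03}\varphi(t).\tag{3}$$

The unknown constants $(c_{01},c_{02},c_{03})$ lie in a compact set $\Xi$ on which $c_{02}>-1$. The functions $\xi$ and $\varphi$ are bounded and Lebesgue measurable, and differential equations are understood to hold almost everywhere. Furtat (2016) also assumes that $(A,B)$ is controllable and that $\dot\xi$ and $\dot\varphi$ are bounded. The Theorem below uses neither assumption.

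The control goal is

$$|x(t)|<\delta\quad\text{for } t>T,\tag{4}$$

with an accuracy $\delta$ to be estimated. The symbol $|\cdot|$ denotes the Euclidean norm and the induced matrix norm.

## 3. NOISE COMPENSATION ALGORITHM

Fix an index $i$ with $b_i\ne0$. Let $E_i$ be the $i$th coordinate vector, let $\tilde I$ be the identity matrix $I_n$ without its $i$th row, and put

$$\tilde E=\tilde I^T,\qquad \tilde A=\tilde IA\tilde E,\qquad \tilde A_2=\tilde IAE_i,\qquad \tilde B=\tilde IB.$$

The noise components $\tilde I\xi$ are estimated by

$$\hat\xi(t)=\int_0^t\big[\tilde A\hat\xi(s)-\tilde IAz(s)\big]ds+\tilde Iz(t)+\gamma,\tag{5}$$

where $\gamma\in\mathbb R^{n-1}$ is an arbitrary constant. With the error $e=\tilde I\xi-\hat\xi$, the state estimate is

$$\hat x=z-\tilde E\hat\xi=x+\tilde Ee+E_i\xi_i.\tag{6}$$

## 4. DISTURBANCE COMPENSATION ALGORITHM

The control law is

$$u(t)=-\frac1{\mu b_i}\Big[\hat x_i(t)-E_i^TA\int_0^t\hat x(s)\,ds-\theta\Big],\tag{7}$$

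where $\mu>0$ is the design parameter and $\theta$ is an arbitrary constant. Equations (5), (6) and (7) are equations (12), (17) and (21) of (Furtat, 2016). Put

$$c=c_{01},\qquad \kappa=\frac{1+c_{02}}{\mu}>0,\qquad h=\frac{E_i^TA\tilde E}{b_i},\qquad a=E_i^TAE_i.$$

In this notation, matrix (22) of that paper is

$$A_e=\begin{bmatrix}0&I_n&0&0\\ \kappa A&A+Bc^T-\kappa I_n&\kappa Bh&0\\ 0&0&0&I_{n-1}\\ 0&-\tilde Bc^T&\kappa(\tilde A-\tilde Bh)&\tilde A-\kappa I_{n-1}\end{bmatrix}.\tag{8}$$

**Theorem.** Under the assumptions of Section 2, let $b_i\neq0$ and let $\mu>0$ be such that $A_e$ is Hurwitz. Then all signals in system (1)–(3), (5)–(7) are bounded. There are constants $K,L,\sigma>0$, independent of $x(0),\gamma,\theta,\varphi,\xi$, such that

$$|x(t)|\le Ke^{-\sigma t}\,|\mathrm{col}(x(0),\gamma,\theta)|+L\sup_{s\ge0}|\mathrm{col}(\varphi(s),\xi_i(s))|,\qquad t\ge0.\tag{9}$$

In particular, goal (4) holds for every $T>0$ and every $\delta$ that exceeds the right-hand side of (9) at $t=T$.

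The proof is given in Appendix A.

For smoother inputs, the accuracy can also be expressed in the terms of (Furtat, 2016). Put

$$g=\Big[c_{03},\ \frac{\kappa a}{b_i},\ -\frac{\kappa}{b_i}\Big],\qquad B_e=\begin{bmatrix}0\\ Bg\\ 0\\ -\tilde Bg+\tilde A_2\,[0,\ \kappa,\ 1]\end{bmatrix}.\tag{10}$$

**Corollary.** In the setting of the Theorem, let $\varphi$ and $\xi_i$ be absolutely continuous with bounded derivatives. Denote

$$d=\mathrm{col}(\dot\varphi,\xi_i,\dot\xi_i),\qquad \bar d=\sup_{t\ge0}|d(t)|,\qquad x_e=\mathrm{col}(x,\dot x,e,\dot e).$$

Take $Q=Q^T>0$, let $P$ solve $A_e^TP+PA_e=-Q$, and choose $\chi>0$ such that $R=Q-\chi PB_eB_e^TP>0$. Put $V=x_e^TPx_e$ and $\rho=\lambda_{\min}(R)/\lambda_{\max}(P)$. Then

$$\lambda_{\min}(P)|x(t)|^2\le\Big(V(0)-\frac{\bar d^{\,2}}{\rho\chi}\Big)e^{-\rho t}+\frac{\bar d^{\,2}}{\rho\chi},\qquad \limsup_{t\to\infty}|x(t)|\le\frac{\bar d}{\sqrt{\lambda_{\min}(P)\rho\chi}}.\tag{11}$$

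**Remark 1.** These are estimates (23) and (26) of (Furtat, 2016) with three corrections. The exponent is negative, as in (A.15) there. The block $B_{22}$ has the opposite sign. The blocks $B_{42}$ and $B_{43}$ contain $\kappa\tilde A_2$ and $\tilde A_2$ in place of $\tilde A_2/\mu$ and $0$, because the operator in (A.7) there must also act on $\tilde A_2\xi_i$. None of this affects $A_e$.

The next statement shows that the hypothesis of the Theorem is exact and gives a condition under which it can be met. Put $Z=\tilde A-\tilde Bh$ and

$$\Delta(s)=s\det(sI-\tilde A)\det(sI-A-Bc^T)+\kappa\det(sI-A)\det(sI-Z).\tag{12}$$

**Proposition.** Under the assumptions of Section 2, let $b_i\ne0$.

(a) For each $\mu>0$ the following are equivalent: $A_e$ is Hurwitz; the closed loop with $\varphi=0$, $\xi=0$ is asymptotically stable; the polynomial $\Delta$ is Hurwitz.

(b) If $Z$ is Hurwitz, there is $\mu_0>0$ such that $A_e$ is Hurwitz for all $\mu\in(0,\mu_0)$ and all parameters in $\Xi$.

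**Remark 2.** In terms of the vector $v$ of Appendix A, the algorithm reads

$$\dot v=A\big(\tilde E\tilde Iv+E_iz_i\big),\qquad u=\frac{v_i-z_i}{\mu b_i}.$$

Thus the control depends on the single measurement $z_i$. This explains why only $\xi_i$ enters (9).

## 5. EXAMPLE

Take the plant of (Furtat, 2016), with $i=3$:

$$A=\begin{bmatrix}-3&1&0\\-3&0&1\\-1&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\\3\end{bmatrix}.$$

The definitions give

$$\tilde A=\begin{bmatrix}-3&1\\-3&0\end{bmatrix},\qquad h=\big[-\tfrac13,\ 0\big],\qquad Z=\begin{bmatrix}-8/3&1\\-8/3&0\end{bmatrix}.$$

For $c=[c_1,c_2,c_3]^T$, polynomial (12) is

$$\begin{aligned}\Delta(s)={}&s(s^2+3s+3)\big[(s+1)^3-c_1(s^2+s+3)-c_2(s^2+3s+8)-c_3(3s^2+8s+8)\big]\\&+\kappa(s+1)^3\big(s^2+\tfrac83s+\tfrac83\big).\end{aligned}$$

The hypothesis of the Theorem can be tested on this polynomial of degree six instead of a matrix of order ten. Since $Z$ is Hurwitz, the hypothesis holds on any admissible set $\Xi$ once $\mu$ is small enough. Bound (9) then applies even to discontinuous noise, such as an unfiltered bounded quantization error.

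## 6. CONCLUSIONS

The main theorem of (Furtat, 2016) has been derived from a first-order description of the closed loop and an eigenvector calculation. The argument needs only boundedness of the noise and the external disturbance. The same description shows that the Hurwitz condition on $A_e$ is equivalent to asymptotic stability of the unforced loop, and reduces it to a polynomial test of degree $2n$.

## REFERENCES

Furtat I.B. (2016). Noise and disturbance compensation approach for linear time-invariant plants, arXiv:1611.09623.

Furtat I.B. (2017). Control of linear time-invariant plants with compensation of measurement noises and disturbances, *Proc. 56th IEEE Conf. on Decision and Control*, 1088–1093.

Furtat I.B. (2018). An algorithm to control nonlinear systems in perturbations and measurement noise, *Avtomatika i Telemekhanika*, no. 7, 41–58.

Furtat I. and Fridman E. (2021). Delayed disturbance attenuation via measurement noise estimation, *IEEE Trans. on Automatic Control*, 66(11), 5546–5553.

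Luenberger D.G. (1971). An introduction to observers, *IEEE Trans. on Automatic Control*, 16(6), 596–602.

Shim H. and Jo N.H. (2009). An almost necessary and sufficient condition for robust stability of closed-loop systems with disturbance observer, *Automatica*, 45(1), 296–299.

Tsykunov A.M. (2010). Indirect measurements-based compensation of disturbances at control of a linear plant, *Automation and Remote Control*, 71(4), 654–662.

## APPENDIX A

**Theorem proof.** *The closed loop.* Put $v=\hat x+\mu b_iE_iu$. By (6), the integrand in (5) equals $-\tilde IA\hat x$, and $\tilde Iv=\tilde Iz-\hat\xi$. Hence (7) is the $i$th row, and (5) forms the other rows, of the equation

$$v(t)=\theta E_i-\tilde E\gamma+A\int_0^t\hat x(s)\,ds.\tag{A.1}$$

Put $w=u+f$ and $\eta=\mu u+\xi_i/b_i$. By (6), $v-x=\tilde Ee+b_iE_i\eta$. By (A.1) and (1), this vector has derivative $A(\hat x-x)-Bw=A\tilde Ee+AE_i\xi_i-Bw$. Separating its rows and adjoining (1) and (3) gives

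$$\begin{aligned}\dot x&=Ax+Bw,\\ \dot e&=\tilde Ae-\tilde Bw+\tilde A_2\xi_i,\\ \dot\eta&=he-w+a\xi_i/b_i,\\ w&=c^Tx+\kappa\eta+c_{03}\varphi-\kappa\xi_i/b_i.\end{aligned}\tag{A.2}$$

With $w$ substituted, this is a system $\dot X=MX+N\omega$ with constant matrices, state $X=\mathrm{col}(x,e,\eta)$ and bounded input $\omega=\mathrm{col}(\varphi,\xi_i)$.

*The matrix $M$ is Hurwitz.* Let $\mathrm{col}(x,e,\eta)$ now denote a complex eigenvector of $M$ with eigenvalue $\lambda$, that is,

$$(\lambda I-A)x=Bw,\qquad(\lambda I-\tilde A)e=-\tilde Bw,\qquad\lambda\eta=he-w,\qquad w=c^Tx+\kappa\eta.\tag{A.3}$$

The last two equations give $(\lambda+\kappa)w=\lambda c^Tx+\kappa he$. So the first two, multiplied by $\lambda+\kappa$, become

$$\begin{aligned}\lambda^2x&=\kappa Ax+(A+Bc^T-\kappa I)\lambda x+\kappa Bhe,\\ \lambda^2e&=-\tilde Bc^T\lambda x+\kappa(\tilde A-\tilde Bh)e+(\tilde A-\kappa I)\lambda e.\end{aligned}\tag{A.4}$$

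By (8), this says that $A_eY=\lambda Y$ for $Y=\mathrm{col}(x,\lambda x,e,\lambda e)$. Also $Y\ne0$: if $x=0$ and $e=0$, then (A.3) gives $w=0$ and then $\eta=0$. Thus $\lambda$ is an eigenvalue of $A_e$, and $\operatorname{Re}\lambda<0$.

*The bound.* Choose $K_0,\sigma>0$ with $|e^{Mt}|\le K_0e^{-\sigma t}$ for $t\ge0$. Variation of constants yields

$$|X(t)|\le K_0e^{-\sigma t}|X(0)|+K_0\sigma^{-1}|N|\sup_{s\ge0}|\omega(s)|.$$

This proves (9), since by (A.1) the vector $X(0)$ is a linear function of $(x(0),\gamma,\theta)$. The signals $z,u,f,\hat x,\hat\xi,v$ are linear combinations of $X,\xi,\varphi$, so they are bounded. By (A.1) and the invertibility of $A$, so are the integrals in (5) and (7). ∎

## APPENDIX B

**Corollary proof.** Let $p=d/dt$. The last two equations of (A.2) give $(p+\kappa)w=c^T\dot x+\kappa he+gd$. Applying $p+\kappa$ to the first two, as in (A.4), we obtain $\dot x_e=A_ex_e+B_ed$. Therefore

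$$\dot V=-x_e^TQx_e+2x_e^TPB_ed\le-x_e^TRx_e+\chi^{-1}\bar d^{\,2}\le-\rho V+\chi^{-1}\bar d^{\,2}.$$

Integrating this inequality and using $V\ge\lambda_{\min}(P)|x|^2$ gives (11). ∎

**Proposition proof.** (a) The unforced loop is $\dot X=MX$, and Appendix A shows that $M$ is Hurwitz whenever $A_e$ is. Conversely, suppose that $A_e$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Its eigenvector has the form $\mathrm{col}(x,\lambda x,e,\lambda e)$ with $(x,e)\ne0$ satisfying (A.4). Since $\lambda+\kappa\neq0$, we may set

$$w=\frac{\lambda c^Tx+\kappa he}{\lambda+\kappa},\qquad\eta=\frac{w-c^Tx}{\kappa}.$$

Then (A.3) holds, so $M$ is not Hurwitz.

It remains to show that $\det(sI-M)=\Delta(s)$. From (A.2),

$$sI-M=\begin{bmatrix}sI-A-Bc^T&0&-\kappa B\\ \tilde Bc^T&sI-\tilde A&\kappa\tilde B\\ c^T&-h&s+\kappa\end{bmatrix}.$$

Write the last column as $s\,\mathrm{col}(0,0,1)+\kappa\,\mathrm{col}(-B,\tilde B,1)$ and use linearity of the determinant in this column. The first summand gives a block triangular matrix and the first term of (12). For the second, the Schur complement of the corner entry $1$ is

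$$\begin{bmatrix}sI-A&-Bh\\0&sI-Z\end{bmatrix},$$

which gives the second term.

(b) As $\mu\to0$, we have $\kappa\to\infty$ uniformly on $\Xi$. Hence the coefficients of $\Delta/\kappa$ tend uniformly to those of $\det(sI-A)\det(sI-Z)$, a Hurwitz polynomial of degree $2n-1$. By Rouché's theorem, $2n-1$ roots of $\Delta$ approach the roots of that polynomial, uniformly on $\Xi$. The sum of all $2n$ roots is $\operatorname{tr}M=-\kappa+O(1)$, so the real part of the remaining root tends uniformly to $-\infty$. Part (a) completes the proof. ∎
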